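\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,algorithm,cite}
\usepackage[noend]{algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\cG}{\mathcal G}
\newcommand{\cL}{\mathcal L}
\newcommand{\cV}{\mathcal V}
\newcommand{\cS}{\mathcal S}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\mem}{\mathrm{mem}}
\newcommand{\done}{\hfill$\square$}

\begin{document}
\title{The Price of Locality for Homogeneous Distributed Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider identical, dynamically decoupled linear agents whose quadratic cost is coupled through the Laplacian of an unweighted undirected graph and averaged over independent standard Gaussian initial states. Structured policies for such networks are commonly measured against the centralized linear-quadratic regulator (LQR). We ask what cost ratio can be guaranteed for all agents and all graphs. For static one-hop gains, the answer is exactly $3/2$. For $r$-hop policies with memory, it is exactly $(2r+2)/(2r+1)$, which is $4/3$ at one hop. For static $r$-hop gains, it lies between $1+\Omega(1/r)$ and $1+O(r^{-1/5})$; the sharp exponent is left open. Hence a radius that depends only on the tolerance suffices on every graph, expanders included. The gains behind this bound combine single-agent LQR gains through local approximate projections that are computed without knowledge of the agent.
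\end{abstract}

\begin{IEEEkeywords}
Structured control, Patterned gains, Performance limitations, Networked control systems
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{A}{gents} in a large network usually have to act on nearby measurements. Since the best policy of this kind is rarely known, a proposed design is judged by comparing its cost with that of the centralized regulator.

Alemzadeh, Talebi and Mesbahi \cite{ATM} follow this route for networks of identical agents. Their Data-driven Structured Policy Iteration (D2SPI) learns the optimal gain of a temporary clique. It then uses a learned gain margin to extend that gain to a static one-hop policy for the whole network. Their suboptimality bound \cite[Theorem 3]{ATM} comes from a comparison with LQR. It requires a contractive closed loop and involves the cost matrix of the learned policy. In their examples the excess over LQR is below $6\%$ on paths and $2.4\%$ on random cubic graphs.

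This paper studies how far that comparison can be improved when it must hold for every agent and every graph. We keep the model and the trace criterion of \cite{ATM}, and prove three results.
\begin{itemize}
\item Some static one-hop gain is always within a factor $3/2$ of LQR, and no smaller factor is valid, even on the path with three nodes (Theorem~\ref{thm:one}).
\item With memory and $r$ hops, the best factor is exactly $(2r+2)/(2r+1)$ (Theorem~\ref{thm:mem}). Static gains have a strictly larger worst-case factor for every $r\ge1$.
\item Static gains still achieve $1+O(\eps)$ with $O(\eps^{-5})$ hops (Theorem~\ref{thm:static}). The constants are absolute. They do not depend on the size, degrees or growth of the graph, or on the dimension or conditioning of the agent.
\end{itemize}

Section~\ref{sec:setup} states the problem and reviews earlier work. Section~\ref{sec:alg} gives the construction, Section~\ref{sec:analysis} the guarantees, and Section~\ref{sec:examples} the extremal examples. Section~\ref{sec:end} concludes, and the Appendix contains the proofs.

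\textbf{Notation.} Graphs are finite, simple and undirected. The graph $\cG$ has node set $\cV$, $N$ nodes, degrees $d_v\le d_{\max}$ and Laplacian $\cL$. A block matrix indexed by $\cV$ is \emph{$r$-local} if its $(i,j)$ block vanishes whenever $\mathrm{dist}(i,j)>r$. The principal submatrix of $X$ on a set $\cS$ is $X[\cS]$. The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$, and $\|x\|_P^2=x^\intercal Px$. Projections are orthogonal. Constants in $O(\cdot)$ are absolute.

\section{Problem Setup}\label{sec:setup}
Each node carries a copy of the system
\begin{equation}
x_{i,t+1}=Ax_{i,t}+Bu_{i,t},\qquad t\ge0,
\end{equation}
with $x_{i,t}\in\mathbb R^n$. An \emph{agent} is a controllable pair $(A,B)$ together with weights $Q_1\succ0$, $Q_2\succeq0$ and $R\succ0$. With hats denoting stacked vectors and $\hat x_0\sim\mathcal N(0,I)$, the cost is
\begin{equation}\label{eq:cost}
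J=\E\sum_{t\ge0}\Big(\|\hat x_t\|^2_{I\otimes Q_1+\cL\otimes Q_2}+\|\hat u_t\|^2_{I\otimes R}\Big).
\end{equation}
For a stabilizing gain $\hat u_t=\hat K\hat x_t$, this is the trace of its cost matrix. We also use \eqref{eq:cost} with $\cL$ replaced by another matrix $M\succeq0$, called the \emph{coupling}.

Let $J^*$ be the unconstrained minimum of \eqref{eq:cost}, and let $J_r$ be the infimum over stabilizing $r$-local gains. Thus $J_1$ is the structured optimum in \cite{ATM}. Let $J_r^{\mem}$ be the infimum over policies in which $u_{i,t}$ is any measurable function of the present and past states within distance $r$ of $i$. The \emph{prices of locality} are
\[
\varrho_r=\sup\frac{J_r}{J^*},\qquad \varrho_r^{\mem}=\sup\frac{J_r^{\mem}}{J^*},
\]
where the suprema run over all graphs and all agents.

Bounding $\varrho_r$ presents two difficulties. Truncating the centralized gain requires an accuracy that, in the available analyses, depends on the agent. Splitting the graph into small clusters avoids truncation, but on an expander it cuts a fixed fraction of the edges.

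\subsection{Structure of the Problem and Outline of the Approach}
For $\mu\ge0$, let $K_\mu$ and $P_\mu$ be the LQR gain and cost matrix of $(A,B,Q_1+\mu Q_2,R)$, and put $f(\mu)=\Tr P_\mu$. If $M=\sum_\lambda\lambda p_\lambda$ is the spectral decomposition of the coupling, then the optimal gain and cost matrix are
\begin{equation}\label{eq:modal}
\textstyle\sum_\lambda p_\lambda\otimes K_\lambda\quad\text{and}\quad\sum_\lambda p_\lambda\otimes P_\lambda .
\end{equation}
In particular, $J^*=\Tr f(\cL)$. A clique has only two spectral projections, and both are $1$-local. These underlie the Patterned monoid of \cite{ATM}. On a general graph the $p_\lambda$ are not local, and we proceed as follows.
\begin{enumerate}
\item Nodes of large degree gain little from communication, so they are given decentralized gains.
\item The remaining spectrum is divided into narrow bands. Within the bands we find subspaces that together miss few dimensions, and whose projections are very close to local matrices in the spectral norm.
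\item A gain margin that does not depend on $(A,B)$ allows these local matrices to replace the projections.
\end{enumerate}
The static lower bound uses the fact that a gain cannot distinguish an initial state from a state that it has itself produced. For a suitable agent this forces a quadratic identity on the gain, which conflicts with locality.

\subsection{Related Literature}
Stabilizing suboptimal designs for identical decoupled agents appear in \cite{BK,JTC,ATM}, and graph-filter designs in \cite{YGSM}. Langbort and Delvenne \cite{LD} studied worst-case cost ratios when the designer has limited model information.

The closest results concern decay with the radius. Shin et al.\ \cite{Shin} prove that truncated LQR has exponentially small loss on graphs of subexponential growth. Zhang, Li and Li \cite{ZLL} obtain a radius polylogarithmic in $N$. Zhou and Matias \cite{ZM} obtain size-independent resources for controllers with memory on graphs of polynomial growth. These works allow coupled dynamics and give faster decay for a fixed system, but their constants depend on its norms and stability parameters. For homogeneous networks and the cost \eqref{eq:cost}, we remove the dependence on the system, on $N$ and on growth together. Theorem~\ref{thm:mem} shows that exponential decay is then impossible.

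Several tools are borrowed. The policy in Theorem~\ref{thm:mem} is a localized LQR in the sense of \cite{WMD}, which we analyze with random spanning forests \cite{Wilson,AG}. The gain margin rests on the completion of squares behind Kalman's return-difference identity \cite{Kalman}. Selecting columns of a spectral projection to obtain localized vectors is an idea from electronic structure computation \cite{DLY}, and graph filter banks also sample band by band \cite{LJS}. We select the columns by restricted invertibility \cite{BT,SS}, and deduce locality by polynomial approximation as in \cite{DMS}.

\section{Main Algorithm}\label{sec:alg}
\begin{definition}
A \emph{pattern} is a finite family of pairs $(W_k,\mu_k)$ with $W_k\in\mathbb R^{N\times N}$, $\sum_kW_k=I$ and $\mu_k\ge0$. Its \emph{patterned gain} for a given agent is $\hat K=\sum_kW_k\otimes K_{\mu_k}$.
\end{definition}

Algorithm~\ref{alg} builds a pattern from the graph and a tolerance $\eps$. It is run on each connected component, and isolated nodes use $K_0$.

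The algorithm uses an accuracy $\xi=\eps^{C_0}$, where the absolute constant $C_0$ is fixed in the proof. A \emph{filter on $[0,b]$} for an interval $\mathcal I$ with \emph{margin} $\gamma$ is a polynomial $g:[0,b]\to[0,1]$ such that $|g(\lambda)-1_{\mathcal I}(\sqrt\lambda)|\le\xi$ whenever $\sqrt\lambda$ is at distance at least $\gamma$ from both ends of $\mathcal I$. Lemma~\ref{lem:tools} supplies the filters and the sets $\cS_k$.

\begin{algorithm}[t]
\caption{Local Pattern Design}\label{alg}
\begin{algorithmic}[1]\small
\State \textbf{Input:} connected $\cG$ with $N\ge2$, and $\eps\in(0,1/4]$
\State $D\gets\min\{d_{\max},\lceil1/\eps\rceil\}$, \ $\Lambda\gets\ln(1/\eps)$
\State $\theta_k\gets\eps(1+\sqrt\eps)^k$, \ $q\gets\min\{k:\theta_k>\sqrt{2D}\}$
\State $\gamma\gets\eps^{3/2}/(2\Lambda\sqrt D)$, \ $\eta\gets\eps/(D\sqrt q)$
\State\label{ln:small} If $N<qD/\eps$, return the pairs $(p_\lambda,\lambda)$ of $\cL$
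\State $\cV_0\gets\{v:d_v\le D\}$, \ $M\gets\cL[\cV_0]$
\State\label{ln:window} For $0\le k\le q$, choose a \emph{window} $(t_k-\gamma,t_k+\gamma)$ in $[\theta_k,\theta_{k+1})$ that minimizes the sum of $1+\lambda$ over the eigenvalues of $M$ with $\sqrt\lambda$ in the window
\State $\psi\gets$ filter on $[0,1]$ for $[\eta/2,2]$ with margin $\eta/2$
\For{$k=1,\dots,q$}
\State $\bar p_k\gets$ spectral projection of $M$ for the \emph{core} $\sqrt\lambda\in[t_{k-1}+\gamma,t_k-\gamma]$, \ $n_k\gets\operatorname{rank}\bar p_k$
\State\label{ln:select} Choose $\cS_k\subseteq\cV_0$ with $\bar p_k[\cS_k]\succeq\eta^2I$ and $|\cS_k|\ge n_k-2\eta\sqrt{Nn_k}-1$
\State $E_k\gets$ coordinate projection onto $\cS_k$
\State $g_k\gets$ filter on $[0,2D]$ for $[t_{k-1}+\gamma/2,t_k-\gamma/2]$ with margin $\gamma/2$
\State $W_k\gets\psi\big(g_k(M)E_kg_k(M)\big)$, \ $\mu_k\gets\theta_k^2$
\EndFor
\State $W_0\gets I_{\cV_0}-\sum_{k=1}^qW_k$, \ $\mu_0\gets1$
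\State Return the pairs $(W_k,\mu_k)$, extended by zero outside $\cV_0$, and the pairs $(e_ve_v^\intercal,d_v)$ for $v\notin\cV_0$
\end{algorithmic}
\end{algorithm}

\begin{remark}
The pattern is computed offline and requires the whole graph. Each gain $K_\mu$ solves a single-agent problem, so it can be learned on one agent by $\mathcal Q$-learning \cite{BYB}, without a temporary clique.
\end{remark}

\section{Stability and Suboptimality Analyses}\label{sec:analysis}
We begin with the gain margin. It measures the error in the pattern, and it depends only on how the state weights compare with one another.

\begin{proposition}\label{prop:margin}
Let $K^{(k)},P^{(k)}$ be the LQR gains and cost matrices of $(A,B,Q^{(k)},R)$, where $0\prec Q^{(j)}\preceq\kappa Q^{(k)}$ for all $j,k$. Let $\Pi_k$ be mutually orthogonal projections, and suppose that
\[
\textstyle\sum_k\Pi_k=\sum_kW_k=I,\qquad\sum_k\|W_k-\Pi_k\|\le\zeta<1/\kappa .
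\]
Then $\hat K=\sum_kW_k\otimes K^{(k)}$ is stabilizing. Moreover, put $\hat K^\circ=\sum_k\Pi_k\otimes K^{(k)}$, and define $\hat Q^\circ,\hat P^\circ$ likewise. The difference $(\delta x,\delta u)$ between the trajectories of $\hat K$ and $\hat K^\circ$ from $\hat x_0$ satisfies
\begin{equation}\label{eq:dev}
\sum_t\big(\|\delta x_t\|^2_{\hat Q^\circ}+\|\delta u_t\|^2_{I\otimes R}\big)\le\frac{\kappa^2\zeta^2}{1-\kappa^2\zeta^2}\|\hat x_0\|^2_{\hat P^\circ}.
\end{equation}
\end{proposition}

The first theorem gives the exact constant for the problem of \cite{ATM}, and a lower bound for every radius.

\begin{theorem}\label{thm:one}
We have $\varrho_1=3/2$. For every $r\ge1$,
\[
\varrho_r\ge1+\frac1{\lceil(4r+1)/3\rceil}.
\]
\end{theorem}

Only part of this loss is caused by missing information. That part can be determined for every radius.

\begin{theorem}\label{thm:mem}
For every $r\ge0$,
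\[
\varrho_r^{\mem}=1+\frac1{2r+1}.
\]
\end{theorem}

Since $\lceil(4r+1)/3\rceil\le2r$ for $r\ge1$, we get $\varrho_r>\varrho_r^{\mem}$ at every positive radius. The next result shows that $\varrho_r$ nevertheless tends to one.

\begin{theorem}\label{thm:static}
There is an absolute constant $C$ with the following property. For every graph and every $\eps\in(0,1/4]$, the matrices returned by Algorithm~\ref{alg} are $r$-local with
\[
r\le C\min\{d_{\max},1/\eps\}^2\,\eps^{-3}.
\]
For every agent, the patterned gain is stabilizing and has cost at most $(1+C\eps)J^*$. Consequently, $\varrho_r=1+O(r^{-1/5})$.
\end{theorem}

As in \cite{ATM}, stability can be certified before learning has converged. For a stabilizing single-agent gain $K$, let $P$ be its exact cost matrix for the weight $Q_1+\mu Q_2$, and put $Y=R+B^\intercal PB$. Hewer's update \cite{Hewer} is $K^+=-Y^{-1}B^\intercal PA$. Both $Y$ and $K^+$ can be read from the $\mathcal Q$-function.

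\begin{corollary}\label{cor:learn}
The gain of Theorem~\ref{thm:static} remains stabilizing if each $K_\mu$ is replaced by such an update $K^+$, provided that each update satisfies $(K^+-K)^\intercal Y(K^+-K)\preceq Q_1$.
\end{corollary}

On graphs that split well, clustering already attains the order of the lower bound.

\begin{proposition}\label{prop:planar}
For $r\ge1$, the supremum of $J_r/J^*$ over all agents and all planar graphs is $1+\Theta(1/r)$.
\end{proposition}

\section{Extremal Examples}\label{sec:examples}
All our lower bounds use one family of agents. Let $n\ge2$, and let $S$ be the shift on $\mathbb R^n$, with $Se_i=e_{i+1}$ for $i<n$ and $Se_n=0$. For $h>1$, set
\begin{equation}\label{eq:agent}
\begin{gathered}
A=hS,\qquad B=hI,\qquad R=I,\\
Q_1=h^{-2n}I,\qquad Q_2=h^{-1}I .
\end{gathered}
\end{equation}
For large $h$, initial disagreement is almost free, but it must be removed at the first step. Motion shared by all agents is almost free and dies out after $n$ steps. The centralized regulator therefore pays for only $N-1$ of the $N$ network modes.

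\begin{proposition}\label{prop:example}
Place the agent \eqref{eq:agent} on the path with $N$ nodes, and let $h\to\infty$ with $n,N,r$ fixed. Then:
\begin{enumerate}
\item $\limsup J^*\le(N-1)(n-1)$.
\item If $N=2r+2$, then $\liminf J_r^{\mem}\ge N(n-1)$.
\item If $N=\lceil4(r+1)/3\rceil$, then $\liminf J_r\ge N(n-1)-\frac12$.
\end{enumerate}
\end{proposition}

The decentralized gain $-I\otimes S$ has limiting cost $N(n-1)$. So on the path with three nodes, static one-hop feedback recovers a vanishing fraction of the benefit of centralization as $n$ grows.

\begin{remark}
Averaging over initial states is essential. Suppose that, for $N=2r+2$, some $r$-local gains were within a fixed factor of LQR from every initial state as $h\to\infty$. Their costs \eqref{eq:cost} would be bounded, so the proof of part~2 shows that they converge to $-I\otimes S$. From the state $\mathbf1\otimes e_1$ they would then cost at least $N-o(1)$, whereas zero input costs $o(1)$.
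\end{remark}

\section{Concluding Remarks}\label{sec:end}
For the problem of \cite{ATM}, no method that returns static one-hop gains can guarantee a ratio to LQR below $3/2$. Memory lowers this constant to $4/3$. A larger radius brings static gains arbitrarily close to LQR, uniformly over agents and graphs. We have not determined the order of $\varrho_r-1$, which lies between $r^{-1}$ and $r^{-1/5}$. By Theorem~\ref{thm:mem} and Proposition~\ref{prop:planar}, a lower bound of larger order would have to use both the absence of memory and nonplanar graphs.

\appendices
\section{Analysis and Proofs}
\subsection{The Single-Agent Cost}
Let $f_\mu(\lambda)$ be the cost of $K_\mu$ for the weight $Q_1+\lambda Q_2$. It is affine in $\lambda$ with nonnegative coefficients, and $f_\mu(\mu)=f(\mu)$.

\begin{lemma}\label{lem:f}
There is a finite positive measure $\nu$ on $[0,\infty)$ such that
\[
f(\lambda)=f(0)+\int\frac{\lambda}{1+\sigma\lambda}\,d\nu(\sigma).
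\]
Moreover, for $\lambda,\mu>0$,
\begin{equation}\label{eq:tangent}
f_\mu(\lambda)\le\Big(1+\frac{(\lambda-\mu)^2}{4\lambda\mu}\Big)f(\lambda).
\end{equation}
\end{lemma}
\emph{Proof:} The square-summable trajectories $z=(x,u)$ with zero initial state form a Hilbert space, whose squared norm is the cost for $\lambda=0$. Let $\mathcal Cz=(Q_2^{1/2}x_t)_t$, a bounded operator on this space. Fix $x_0$, and let $y=(Q_2^{1/2}x_t)_t$ along the trajectory from $x_0$ that is optimal for $\lambda=0$. By optimality, adding $z$ to that trajectory raises this cost by exactly $\|z\|^2$. Hence
\begin{align*}
x_0^\intercal(P_\lambda-P_0)x_0&=\min_z\big(\|z\|^2+\lambda\|y+\mathcal Cz\|^2\big)\\
&=\lambda\langle y,(I+\lambda\mathcal C\mathcal C^*)^{-1}y\rangle .
\end{align*}
Apply the spectral theorem and sum over $x_0=e_1,\dots,e_n$.

Since $f_\mu\ge f$ with equality at $\mu$, it is the tangent to $f$ at $\mu$. The tangent to $\lambda/(1+\sigma\lambda)$ exceeds that function by the relative amount $\sigma(\lambda-\mu)^2/(\lambda(1+\sigma\mu)^2)$. Now use $(1+\sigma\mu)^2\ge4\sigma\mu$ and integrate. \done

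Thus $f$ is nondecreasing and concave, and it is a nonnegative mixture of the functions $1$, $\lambda$ and
\[
\phi(\lambda)=\frac{\lambda}{\lambda+s},\qquad s>0 .
\]
An inequality that is linear in $f$ needs to be checked only for these functions. We write $\Gamma=s(sI+\cL)^{-1}=I-\phi(\cL)$. This matrix is symmetric and entrywise nonnegative, with unit row sums.

We also use two identities for the cost. If a gain is block diagonal along a partition of $\cV$, then states in different parts are uncorrelated. Its cost is therefore the sum of the costs of the parts $\cS$, each with coupling $\cL[\cS]$. Next, let $\Pi_k$ be mutually orthogonal projections with sum $I$. Under the gain $\sum_k\Pi_k\otimes K_{\mu_k}$, the state covariance at time $t$ is $\sum_k\Pi_k\otimes A_k^t(A_k^t)^\intercal$, where $A_k=A+BK_{\mu_k}$. Its cost with coupling $M$ is therefore
\begin{equation}\label{eq:exact}
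\textstyle\sum_k\Tr\big[\Pi_kf_{\mu_k}(M)\big].
\end{equation}

\subsection{Auxiliary Lemmas}
Part~3 of the next lemma is a standard type of estimate; see \cite{Friedman}.

\begin{lemma}\label{lem:graph}
Let $\cG$ be connected with $N\ge3$. Let $D\ge1$, $\cV_0=\{v:d_v\le D\}$ and $M=\cL[\cV_0]$. Then:
\begin{enumerate}
\item $Nf(1)\le\sum_vf(d_v)\le\frac32J^*$.
\item $\Tr f(M)+\sum_{v\notin\cV_0}f(d_v)\le(1+\frac3{2D})J^*$.
\item For $\theta>0$, at most $1+2N\theta$ eigenvalues of $M$ lie in $[0,\theta^2]$.
\end{enumerate}
\end{lemma}
\emph{Proof:} The first inequality in part~1 holds by monotonicity. The comparisons with $J^*$ are immediate for $1$ and $\lambda$, so consider $\phi$. From $(sI+\cL)\Gamma=sI$ we get
\[
(s+d_v)\Gamma_{vj}=s\delta_{vj}+\sum_{u\sim v}\Gamma_{uj}\le s\delta_{vj}+1-\Gamma_{vj}.
\]
It follows that
\begin{equation}\label{eq:green}
\Gamma_{vj}\le\frac1{d_v+1}\ \ (v\ne j),\qquad1-\Gamma_{vv}\ge\frac{d_v\,\phi(d_v)}{d_v+1}.
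\end{equation}
So $1-\Gamma_{vv}\ge\frac23\phi(d_v)$ if $d_v\ge2$. A leaf $v$ has a neighbor $u$ with $d_u\ge2$, and then $1-\Gamma_{vv}=(1-\Gamma_{uv})/(s+1)\ge\frac23\phi(1)$. Summing over $v$ proves part~1.

For $v\notin\cV_0$, \eqref{eq:green} gives $\phi(d_v)-\phi(\cL)_{vv}\le\phi(d_v)/D$. For $j\in\cV_0$, let $w=\Gamma e_j-s(sI+M)^{-1}e_j$, with the second vector extended by zero. Then $w_v\le1/D$ outside $\cV_0$, and $(s+d_v)w_v=\sum_{u\sim v}w_u$ on $\cV_0$. A positive maximum of $w$ cannot be attained in $\cV_0$, so $w\le1/D$ everywhere. Hence
\[
\phi(M)_{jj}-\phi(\cL)_{jj}=w_j\le\phi(d_j)/D .
\]
Summing and using part~1 proves part~2.

For part~3, walk around a spanning tree in $N'=2N-2$ steps. Reading $x\in\mathbb R^N$ along this walk gives a vector $\tilde x$ on the cycle of length $N'$. It has $\|\tilde x\|\ge\|x\|$, and its Laplacian energy is at most $2x^\intercal\cL x$. Apply this to the span of the relevant eigenvectors of $M$, extended by zero. By the min-max principle, their number is at most the number of cycle eigenvalues in $[0,2\theta^2]$. The cycle eigenvalues are $4\sin^2(\pi j/N')\ge(4j/N')^2$ for $-N'/2<j\le N'/2$, which gives the bound. \done

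The following facts are known. We include short proofs of the last two.

\begin{lemma}\label{lem:tools}\leavevmode
\begin{enumerate}
\item (Restricted invertibility \cite{SS}.) Let $p$ be a projection of rank $k\ge1$ on $\mathbb R^{N'}$, and let $0<\alpha<1$. There is a set $\cS$ with $|\cS|\ge\lfloor\alpha^2k\rfloor$ and $p[\cS]\succeq(1-\alpha)^2(k/N')I$.
\item For $b\ge1$ and $\gamma,\xi\in(0,1/2]$, every interval has a filter on $[0,b]$ with margin $\gamma$ and degree $O\big(\frac{\sqrt b}\gamma\ln\frac{\sqrt b}{\gamma\xi}\big)$.
\item If $g:[0,1]\to[0,1]$ is a polynomial of degree $\ell$ and $0\preceq Z,Z'\preceq I$, then $\|g(Z)-g(Z')\|\le4\ell^3\|Z-Z'\|$.
\end{enumerate}
\end{lemma}
\emph{Proof:} For part~2, substitute $\sqrt\lambda=\sqrt b\,|\sin(\omega/2)|$, and put $\delta=\gamma/\sqrt b$ and $a=\lceil4\pi/\delta\rceil$. Convolve the indicator, as a function of $\omega$, with the probability kernel proportional to
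\[
\Big(\frac{\sin(a\omega/2)}{a\sin(\omega/2)}\Big)^{2j}.
\]
This expression is at most $16^{-j}$ for $\delta\le|\omega|\le\pi$ and at least $4^{-j}$ for $|\omega|\le\pi/a$. The kernel therefore has mass at most $a4^{-j}$ outside $(-\delta,\delta)$, while shifts within this interval move $\sqrt\lambda$ by less than $\gamma$. Take $j=\lceil\log_4(a/\xi)\rceil$. The convolution is an even trigonometric polynomial of degree at most $aj$, hence a polynomial of that degree in $\lambda$.

For part~3, expand $g$ in Chebyshev polynomials $T_j(2\lambda-1)$. The coefficients have modulus at most $2$. For symmetric contractions $X,X'$, the three-term recurrence gives
\begin{multline*}
T_j(X)-T_j(X')=U_{j-1}(X)(X-X')\\
+2\sum_{i=1}^{j-1}U_{j-1-i}(X)(X-X')T_i(X'),
\end{multline*}
where the second-kind polynomials satisfy $\|U_i(X)\|\le i+1$. The norm is thus at most $j^2\|X-X'\|$. Take $X=2Z-I$ and $X'=2Z'-I$, and sum over $j\le\ell$. \done

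\subsection{Main Proofs}
Costs add over connected components, so we assume that $\cG$ is connected.

\subsubsection{Proof of Proposition~\ref{prop:margin}}
Put $Y^{(k)}=R+B^\intercal P^{(k)}B$ and $\hat Y^\circ=\sum_k\Pi_k\otimes Y^{(k)}$. Since $\kappa\ge1$, comparing stage costs gives $P^{(j)}\preceq\kappa P^{(k)}$, and so $Y^{(j)}\preceq\kappa Y^{(k)}$. The gain $\hat K^\circ$ is optimal for the weight $\hat Q^\circ$. Along the trajectory of $\hat K$, completing squares gives
\begin{align}
c_T&:=\sum_{t<T}\big(\|\hat x_t\|^2_{\hat Q^\circ}+\|\hat u_t\|^2_{I\otimes R}\big)+\|\hat x_T\|^2_{\hat P^\circ}\nonumber\\
&\phantom{:}=\|\hat x_0\|^2_{\hat P^\circ}+\sum_{t<T}\|\hat u_t-\hat K^\circ\hat x_t\|^2_{\hat Y^\circ}.\label{eq:square}
\end{align}
The same identity holds for the weight $I\otimes Q^{(k)}$, and its left side is then at most $\kappa c_T$. Hence $v_t^k=\hat u_t-(I\otimes K^{(k)})\hat x_t$ satisfies
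\[
\textstyle\sum_{t<T}\|v_t^k\|^2_{I\otimes Y^{(k)}}\le\kappa c_T .
\]
The errors $\Delta_k=W_k-\Pi_k$ sum to zero, so
\[
\hat u_t-\hat K^\circ\hat x_t=\sum_k(\Delta_k\otimes K^{(k)})\hat x_t=-\sum_k(\Delta_k\otimes I)v_t^k .
\]
Also $\|(\Delta_k\otimes I)v\|_{\hat Y^\circ}\le\sqrt\kappa\,\|\Delta_k\|\,\|v\|_{I\otimes Y^{(k)}}$. By the triangle inequality, the last sum in \eqref{eq:square} is at most $\kappa^2\zeta^2c_T$. Therefore
\[
c_T\le\|\hat x_0\|^2_{\hat P^\circ}/(1-\kappa^2\zeta^2)\quad\text{for all }T.
\]
As $\hat Q^\circ\succ0$, the closed loop is Schur stable.

The difference trajectory starts at zero, and its residual $\delta u_t-\hat K^\circ\delta x_t$ equals $\hat u_t-\hat K^\circ\hat x_t$. Applying \eqref{eq:square} to it gives \eqref{eq:dev}. \done

\subsubsection{Proof of Proposition~\ref{prop:example}}
For part~1, put $p=\mathbf1\mathbf1^\intercal/N$. Apply $\hat u_0=-((I-p)\otimes S)\hat x_0$ and zero input afterwards. Then $\hat x_t=(p\otimes h^tS^t)\hat x_0$ for $t\ge1$, which has no disagreement and vanishes for $t\ge n$. The input cost is $(N-1)(n-1)$, and the state cost tends to zero.

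For parts~2 and~3, consider any sequence of policies whose costs stay bounded as $h\to\infty$. Put
\[
\hat K=\E[\hat u_0\hat x_0^\intercal],\qquad F=I\otimes S+\hat K .
\]
For a static policy, $\hat K$ is its gain. In general, $\hat K$ is $r$-local because the initial states are independent, and $\hat u_0-\hat K\hat x_0$ is uncorrelated with $\hat x_0$. The first input and the disagreement at time one then give
\begin{equation}\label{eq:low}
J\ge\|\hat K\|_F^2+h\|(\cL^{1/2}\otimes I)F\|_F^2 .
\end{equation}
So $\hat K$ is bounded, and it suffices to bound $\|\hat K\|_F^2$ from below at every limit point.

At such a point, $(\cL\otimes I)F=0$. Hence the $(i,j)$ block of $F$ is a matrix $F_j$ that does not depend on $i$. Locality forces $F_j=0$ unless every node is within distance $r$ of $j$. For both values of $N$, exactly $c=2r+2-N$ nodes $j$ have this property. In part~2 we have $c=0$, so $\hat K=-I\otimes S$ and $\|\hat K\|_F^2=N(n-1)$.

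In part~3 we have $c\le N/2$. With $\bar F=\sum_jF_j$, the Cauchy--Schwarz inequality gives $N\sum_j\|F_j\|_F^2\ge2\|\bar F\|_F^2$. Thus
\begin{align}
\|\hat K\|_F^2&=N\|S\|_F^2-2\langle\bar F,S\rangle+N\textstyle\sum_j\|F_j\|_F^2\nonumber\\
&\ge N(n-1)+2\langle\bar F,\bar F-S\rangle .\label{eq:frob}
\end{align}
Since the policy is static, its second input costs $h^2\|\hat KF\|_F^2$. Hence $\hat KF=0$ in the limit, that is,
\[
(\bar F-S)F_j=0\quad\text{for all }j.
\]
Let $\mathcal U$ be the sum of the ranges of the $F_j$. Then $\bar F$ maps into $\mathcal U$ and agrees with $S$ on $\mathcal U$. So $\mathcal U$ is invariant under the single Jordan block $S$, which means that $\mathcal U=\operatorname{span}\{e_{k+1},\dots,e_n\}$ for some $0\le k\le n$.

Now expand $\langle\bar F,\bar F-S\rangle$ by columns. The columns $i>k$ contribute zero. For $i<k$, the vector $Se_i$ is orthogonal to $\mathcal U$, so the contribution is $\|\bar Fe_i\|^2\ge0$. Column $k$, if present, contributes at least $-\|Se_k\|^2/4\ge-1/4$. Substituting in \eqref{eq:frob} proves part~3. \done

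\subsubsection{Proof of Theorem~\ref{thm:one}}
If $N\le2$, the centralized gain is $1$-local. Otherwise, let node $v$ use $K_{d_v}$. The cost is $\sum_vf(d_v)\le\frac32J^*$ by Lemma~\ref{lem:graph}. For the lower bound, let $h\to\infty$ and then $n\to\infty$ in parts~1 and~3 of Proposition~\ref{prop:example}. This gives $\varrho_r\ge N/(N-1)$ with $N-1=\lceil(4r+1)/3\rceil$. For $r=1$, the bound is $3/2$. \done

\subsubsection{Proof of Theorem~\ref{thm:mem}}
Parts~1 and~2 of Proposition~\ref{prop:example} give the lower bound. For the upper bound, let $\mathcal B_j$ be the ball of radius $r$ about $j$, and put $\cL_j=\cL[\mathcal B_j]$. Take the optimal trajectory for the coupling $\cL_j$ that starts from $x_{j,0}$ at node $j$ and from zero elsewhere. Extend it by zero outside $\mathcal B_j$, and let $(\bar x,\bar u)$ be the sum of these trajectories over $j$.

Node $i$ can compute $(\bar x_i,\bar u_i)$ from the initial states within distance $r$. It applies
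\[
u_{i,t}=\bar u_{i,t}+K_0(x_{i,t}-\bar x_{i,t}),
\]
which realizes $(\bar x,\bar u)$ and stabilizes deviations from it. The summands are independent, so the cost is $\sum_jf(\cL_j)_{jj}$. This equals $\Tr f(\cL)$ for the functions $1$ and $\lambda$. With $\Gamma^j=s(sI+\cL_j)^{-1}$, it remains to prove that
\begin{equation}\label{eq:forest}
\sum_j(\Gamma_{jj}-\Gamma^j_{jj})\le\frac1{2r+1}\sum_j(1-\Gamma_{jj}).
\end{equation}

Join every node to a new sink by an edge of weight $s$, and run the weighted random walk from $j$ until it reaches the sink. By expanding the resolvents, $\Gamma_{jj}$ is the probability that its last step is taken from $j$. Likewise, $\Gamma^j_{jj}$ is the probability that this happens with no visit to $\cV\setminus\mathcal B_j$.

Draw a spanning tree of the enlarged graph with probability proportional to the product of its edge weights. Deleting the sink leaves a forest of $\cG$, each of whose trees is rooted at the former neighbor of the sink. Given the unrooted forest, each root is uniform in its tree. By Wilson's theorem \cite{Wilson}, the spanning tree can be grown from the sink by adding loop-erased walks from the nodes in any order, each stopped on reaching the part already built.

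Starting with $j$ shows that $j$ is a root with probability $\Gamma_{jj}$. Hence
\[
\sum_j(1-\Gamma_{jj})=\E\sum_\tau(|\tau|-1),
\]
where $\tau$ runs over the trees of the forest.

Now start instead with all nodes outside $\mathcal B_j$. If their paths contain $j$, then the tree of $j$ leaves $\mathcal B_j$. If not, run the walk from $j$ next. It makes $j$ a root only if it enters the sink from $j$ without visiting $\cV\setminus\mathcal B_j$. So the probability that $j$ is the root of a tree contained in $\mathcal B_j$ is at most $\Gamma^j_{jj}$. Let $b(\tau)$ count the nodes whose eccentricity in $\tau$ exceeds $r$. It follows that the left side of \eqref{eq:forest} is at most $\E\sum_\tau b(\tau)/|\tau|$.

It suffices to show that $b/k\le(k-1)/(2r+1)$ for every tree with $k$ nodes. This is clear if $k\ge2r+2$, or if the diameter $\ell$ is at most $r$. Otherwise $r<\ell\le k-1\le2r$. The node at position $i\in\{0,\dots,\ell\}$ on a longest path has eccentricity $\max\{i,\ell-i\}$. So at least $2r-\ell+1\ge2r+2-k$ nodes have eccentricity at most $r$, and
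\[
b\le2(k-r-1)\le\frac{k(k-1)}{2r+1}.
\]
The last inequality is $(k-2r-1)(k-2r-2)\ge0$, which holds for integers. \done

\subsubsection{Proof of Theorem~\ref{thm:static}}
We have $D\le2/\eps$ and $q=O(\eps^{-1/2}\Lambda)$. If the algorithm stops on line~\ref{ln:small}, its gain is optimal by \eqref{eq:modal} and has radius less than $qD/\eps=O(D\eps^{-3})$. So assume that $N\ge qD/\eps$.

Either $\cV_0=\cV$ or $D\ge1/\eps$. In both cases, Lemma~\ref{lem:graph} gives
\[
\textstyle\Tr f(M)+\sum_{v\notin\cV_0}f(d_v)\le(1+2\eps)J^* .
\]
It therefore suffices to show that $\sum_{k=0}^qW_k\otimes K_{\mu_k}$ is local and stabilizing on $\cV_0$, with cost at most $\Tr f(M)+O(\eps)J^*$ for the coupling $M$. Note that $0\preceq M\preceq2DI$.

\emph{Step 1: the windows are light.} Give each eigenvalue $\lambda$ of $M$ the weight $1+\lambda$. The cell $[\theta_k,\theta_{k+1})$ has length $\sqrt\eps\,\theta_k\ge2\gamma$, so it holds at least $\sqrt\eps\,\theta_k/(4\gamma)$ disjoint windows. Since $\sqrt\lambda\le2\theta_k$ in this cell, the windows chosen on line~\ref{ln:window} have total weight at most
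\[
\frac{8\gamma}{\sqrt\eps}\sum_{\lambda\ge\eps^2}\big(\lambda^{-1/2}+\lambda^{1/2}\big).
\]
By part~3 of Lemma~\ref{lem:graph} and $N\eps\ge1$, each dyadic range of $\sqrt\lambda$ contributes $O(N)$ to the sum of $\lambda^{-1/2}$. There are $O(\Lambda)$ such ranges. The total weight is therefore $O(\gamma\eps^{-1/2}N(\Lambda+\sqrt D))=O(\eps N)$.

\emph{Step 2: exact projections.} The set on line~\ref{ln:select} exists. If $n_k>\eta^2N$, use part~1 of Lemma~\ref{lem:tools} with $\alpha=1-\eta\sqrt{N/n_k}$. Otherwise the empty set works.

For $1\le k\le q$, let $p_k$ be the spectral projection of $M$ for the \emph{band} $\sqrt\lambda\in[t_{k-1},t_k)$. Let $p_0$ be the one for $\sqrt\lambda<t_0$. These projections sum to $I$. Define $\bar g_k$ to be $1$ on the core, $0$ outside the band, and $g_k$ elsewhere. Then $|\bar g_k-g_k|\le\xi$ on $[0,2D]$. Put
\[
Z_k=\bar g_k(M)E_k\bar g_k(M),
\]
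and let $\Pi_k$ be the projection onto its range.

The nonzero eigenvalues of $Z_k$ are those of the principal submatrix $\bar g_k(M)^2[\cS_k]\succeq\bar p_k[\cS_k]\succeq\eta^2I$. So $Z_k$ has rank $|\cS_k|$ and spectrum in $\{0\}\cup[\eta^2,1]$. Also $\Pi_k\preceq p_k$, so the $\Pi_k$ are mutually orthogonal. Put $\Pi_0=I-\sum_{k\ge1}\Pi_k$. We claim that
\begin{equation}\label{eq:rest}
\Tr[\Pi_0(I+M)]=O(\eps N).
\end{equation}

Indeed, $\Pi_0=p_0+\sum_{k\ge1}(p_k-\Pi_k)$. Since $t_0\le2\eps$, the term $p_0$ contributes $O(\eps N)$ by Lemma~\ref{lem:graph}. The rank of $p_k-\Pi_k$ is $n_k-|\cS_k|$ plus the number of eigenvalues of the band that lie in windows. Within a band, $1+\lambda$ varies by a factor of at most $(1+\sqrt\eps)^4<6$. By Step~1, the remaining contribution is at most
\[
O(\eps N)+3D\sum_k(n_k-|\cS_k|).
\]
The last sum is at most $2\eta N\sqrt q+q\le3\eps N/D$, by the Cauchy--Schwarz inequality and $\sum_kn_k\le N$. This proves \eqref{eq:rest}.

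\emph{Step 3: cost of the exact pattern.} On band $k$, both $\sqrt{\lambda/\mu_k}$ and its reciprocal are at most $1+\sqrt\eps$. So \eqref{eq:tangent} gives $f_{\mu_k}\le(1+\eps)f$ there. Since $f_{\mu_k}(M)\succeq0$ and $\Pi_k\preceq p_k$,
\[
\sum_{k\ge1}\Tr[\Pi_kf_{\mu_k}(M)]\le(1+\eps)\Tr f(M).
\]
Next, $f_1(\lambda)\le(1+\lambda)f(1)$, because $f_1$ has nonnegative coefficients with sum $f(1)$. By \eqref{eq:rest} and Lemma~\ref{lem:graph}, $\Tr[\Pi_0f_1(M)]=O(\eps)J^*$. By \eqref{eq:exact}, the gain $\hat K^\circ=\sum_{k=0}^q\Pi_k\otimes K_{\mu_k}$ thus costs at most $\Tr f(M)+O(\eps)J^*$.

\emph{Step 4: locality.} Let $\ell_1$ bound the degrees of the $g_k$, and let $\ell_2$ be the degree of $\psi$. The spectral gap of $Z_k$ gives $\|\psi(Z_k)-\Pi_k\|\le\xi$. The argument of $\psi$ in $W_k$ is a positive semidefinite contraction within $2\xi$ of $Z_k$. So part~3 of Lemma~\ref{lem:tools} gives
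\[
\zeta:=\sum_{k=0}^q\|W_k-\Pi_k\|\le2q(1+8\ell_2^3)\xi .
\]
We have $q=O(\eps^{-1})$ and $\ell_2=O(C_0\eps^{-3})$, so $\zeta=O(C_0^3\eps^{C_0-10})$. As $\eps\le1/4$, a large absolute constant $C_0$ ensures that $\zeta\le\eps^{10}$. With $C_0$ fixed, part~2 of Lemma~\ref{lem:tools} gives
\[
\ell_1=O(D\eps^{-3/2}\Lambda^2),\qquad\ell_2=O(D\eps^{-5/4}\Lambda^{3/2}).
\]
The matrix $M$ is $1$-local and $E_k$ is diagonal. Hence every $W_k$ has radius at most
\[
2\ell_1\ell_2=O(D^2\eps^{-11/4}\Lambda^{7/2})=O(D^2\eps^{-3}).
\]

\emph{Step 5: stability and cost.} All $\mu_k$ lie in $[\eps^2,5D]$. So Proposition~\ref{prop:margin} applies with $Q^{(k)}=Q_1+\mu_kQ_2$ and $\kappa=5D/\eps^2\le\eps^{-5}$, and the patterned gain is stabilizing.

We also have $I\otimes Q_1+M\otimes Q_2\preceq\kappa\hat Q^\circ$. By concavity, $\Tr\hat P^\circ\le Nf(5D)\le5DNf(1)$. Hence \eqref{eq:dev} shows that the difference trajectory has expected cost
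\[
O(\kappa^3\zeta^2D)J^*=O(\eps^4)J^*
\]
for the coupling $M$. The square root of the expected cost is a norm on random trajectories. The triangle inequality and Step~3 now give the required cost bound.

Finally, for large $r$, choose $\eps$ of order $r^{-1/5}$. For the remaining $r\ge1$, use $\varrho_r\le\varrho_1$. \done

\subsubsection{Proof of Corollary~\ref{cor:learn}}
Put $H=(K^+-K)^\intercal Y(K^+-K)$. The Lyapunov equation for $K$ can be rewritten as
\[
P=Q_1+\mu Q_2+H+A^\intercal PA-A^\intercal PBY^{-1}B^\intercal PA .
\]
Since $P\succ0$, the gain $K^+$ is the LQR gain for the weight $Q_1+\mu Q_2+H$. As $0\preceq H\preceq Q_1$, the weights used on $\cV_0$ are comparable with constant $2\kappa$. Proposition~\ref{prop:margin} applies because $2\kappa\zeta<1$. Outside $\cV_0$, and in the case of line~\ref{ln:small}, the pattern consists of exact projections, so stability of each single-agent gain suffices. \done

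\subsubsection{Proof of Proposition~\ref{prop:planar}}
The lower bound holds on paths by Proposition~\ref{prop:example}. For the upper bound, we use the decomposition of \cite{KPR}: the nodes of a planar graph can be partitioned so that any two nodes of a part are within distance $r$ in $\cG$, and only $\chi=O(N/r)$ edges join different parts.

Let $\cL'$ be the corresponding block-diagonal part of $\cL$. The optimal gain for $\cL'$ is $r$-local and costs $\Tr f(\cL')$. Moreover,
\[
\cL'\preceq\cL+\sum_{uv\text{ cut}}(e_ue_u^\intercal+e_ve_v^\intercal).
\]
For $X\succeq0$, a unit vector $e$ and $G=(sI+X)^{-1}$, the rank-one inversion formula gives
\[
\Tr\phi(X+ee^\intercal)-\Tr\phi(X)=\frac{s\,e^\intercal G^2e}{1+e^\intercal Ge}\le\frac{e^\intercal Ge}{1+e^\intercal Ge},
\]
which is at most $\phi(1)$. The analogous bound is clear for $1$ and $\lambda$. Hence $J_r\le J^*+2\chi f(1)\le(1+3\chi/N)J^*$ when $N\ge3$. For $N\le2$, we have $J_r=J^*$. \done

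\end{document}
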